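# The Number of States Needed for Expedient Behavior in an $n$-State Random Environment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper considers a finite automaton acting on an unknown environment which is a probabilistic automaton with $n$ hidden states and $k$ inputs. Suppose that the transition matrices have contraction coefficient at most $\delta<1$, and that some strategy improves on random action by at least $\gamma>0$. It is shown that one probabilistic automaton with at most $7k(4n+1)^2$ states is expedient against all such environments. Only its transition probabilities depend on $\delta$ and $\gamma$. The order is best possible: for $n\ge4$, $\delta>0$ and small $\gamma$, more than $kn^2/144$ states are necessary. For two inputs, it is also shown that neither bound, $\delta$ or $\gamma$, is needed when $n=2$, that $\delta$ cannot be dispensed with when $n=3$, and that $\gamma$ cannot be dispensed with when $n=6$.

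## 1. INTRODUCTION

An automaton is called expedient if it is penalized less often than a device which acts at random. The notion is due to Tsetlin [2]. Tsuji, Mizumoto, Toyoda and Tanaka [1] studied it for an environment which is itself a probabilistic automaton. Their main result (Theorem 5 of [1]) concerns two states and two inputs. It says that Tsetlin's two-state automaton is expedient if the two transition matrices have the same small nonnegative second eigenvalue and their stationary penalty probabilities satisfy certain separation inequalities. They left open the case of more than two states.

Related problems have been studied since. Tsuji [3] obtained $\epsilon$-optimality results for a class of nonstationary media, and Oommen and Masum [4] treated switching environments. Cover and Hellman [5] solved a finite-memory problem for stationary environments. Wheeler and Narendra [6] controlled an unknown Markov chain with observed states by assigning a learning automaton to each state. For hidden states, Even-Dar, Kakade and Mansour [7] obtained near-optimal behavior in unknown connected environments, without a fixed bound on memory. The finite-memory results of Chatterjee, Saona and Ziliotto [8] and of Kutay, Eryilmaz and Shroff [9] concern a known environment. To our knowledge, the memory needed for expediency against an unknown $n$-state environment has not been determined.

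In this paper it is determined up to an absolute constant factor. For environments with contraction coefficient at most $\delta<1$ and possible improvement at least $\gamma>0$, order $kn^2$ states suffice, however slow the mixing and however small the improvement. They are necessary if $n\ge4$, $\delta>0$ and $\gamma$ is small (Theorem 3). No relation among the transition matrices is assumed, and the automaton is allowed to be probabilistic. We also replace the hypotheses of [1] by an exact criterion (Theorem 1), and show that both bounds are needed in general (Theorem 4).

Several tools are borrowed. Lemma 1 is the usual performance difference formula [10]. The delayed sampling of a penalty in Section 5 is a finite-state form of the discounted estimate of Baxter and Bartlett [11], and rare random transitions are used as in [5]. Matrices which detect every nonzero noncommutative formula, branching program or recognizable series of a given size were constructed in [12–14]. The use of iterated integrals and Wronskians in Section 4 comes from that line of work. The form needed here is proved in full.

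## 2. THE INTERACTION BETWEEN AN AUTOMATON AND AN $n$-STATE ENVIRONMENT

**Definition 1.** An *environment* $C$ consists of stochastic $n\times n$ matrices $P_1,\dots,P_k$, where $k\ge2$, and a column vector $g\in\{0,1\}^n$. At time $j\ge 0$ it is in a hidden state $t_j$ and receives an action $u_j$. It moves to $t_{j+1}$ according to $P_{u_j}$ and responds with $x_j=g(t_{j+1})$. The response $1$ is a penalty.

**Definition 2.** A *strategy* chooses $u_j$, possibly at random, from the preceding letters $y_i=(u_i,x_i)$, $i<j$. A *finite automaton* is a strategy with a finite state set and an initial distribution. In state $s$ it takes action $u$ with probability $\xi(s,u)$, and on response $x$ it moves to $s'$ with probability $\tau(s,u,x,s')$.

The *limiting penalty ratio* of a strategy $A$ is
$$M(A,C)=\liminf_{N\to\infty}\frac1N\sum_{j<N}Ex_j .$$
It may depend on the initial state of $C$. For a finite automaton the limit exists.

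Put $P=(P_1+\dots+P_k)/k$. We call $C$ *regular* if $P$ has a unique stationary distribution $\pi$. Independent uniform actions then give the ratio $R=R(C)=\pi g$.

**Definition 3.** Let $C$ be regular. An automaton $A$ is *expedient* against $C$ if $M(A,C)<R(C)$ for every initial state of $C$. The *possible improvement* is
$$\Gamma(C)=R(C)-\inf M(A,C),$$
where the infimum is over all strategies and initial states.

Let $\delta(C)$ be the largest total variation distance between two rows of the same matrix $P_u$. For $n=k=2$ this is the quantity $\delta$ of [1]. If $\delta(C)<1$, then $P$ cannot have two disjoint closed classes, so $C$ is regular.

For regular $C$ and $0\le\theta\le1$, define
$$B_\theta=[I-(1-\theta)(P-\mathbf 1\pi)]^{-1}(I-\mathbf 1\pi).$$
The inverse exists because the eigenvalues of $P-\mathbf 1\pi$ lie in the closed unit disc and differ from $1$. Thus $B_\theta$ is jointly continuous in $\theta$ and $C$, and
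$$B_\theta=\sum_{l\ge0}(1-\theta)^l(P^l-\mathbf 1\pi)\qquad(\theta>0).\tag{2.1}$$
The vector $v=B_0g$ satisfies $v-Pv=g-R\mathbf 1$. Put
$$V=Pv,\qquad a_u=(P_u-P)v,\qquad S_N=\sum_{j<N}(x_j-R).$$
Note that $\sum_ua_u=0$.

**LEMMA 1.** *For every strategy in a regular environment,*
$$ES_N=\sum_{j<N}Ea_{u_j}(t_j)+O(1).$$

*Proof.* We have $x_j-R+V(t_{j+1})=v(t_{j+1})$. Conditioning on the whole past, including $t_j$ and $u_j$, gives
$$E[x_j-R+V(t_{j+1})-V(t_j)\mid\text{past}]=a_{u_j}(t_j).\tag{2.2}$$
Now sum over $j$. ∎

Let $D_x$ be the diagonal projection on the states with output $x$, and put $K_{(u,x)}=P_uD_x/k$. For a word $w$ of letters, $K_w$ denotes the ordered product of the corresponding matrices. The same convention is used for other families of matrices. Under uniform actions from $\pi$, the entry $(\pi K_w)(t)$ is the probability of observing $w$ and ending in $t$.

**Definition 4.** A regular environment is *neutral* if
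$$f(w,u):=\pi K_wa_u=0$$
for all words $w$ and all actions $u$.

**LEMMA 2.** *Let $C_0$ be neutral and $\delta(C_0)<1$. Then $M(A,C_0)=R(C_0)$ for every strategy and initial state. Moreover, $\Gamma(C)\to0$ as $C\to C_0$.*

*Proof.* Start $C_0$ from $\pi$. Under any strategy, the law of $t_j$ given the observed word $w$ and the action $u_j$ is proportional to $\pi K_w$. By (2.2) and neutrality,
$$S_N+E[V(t_N)\mid y_0,\dots,y_{N-1}]$$
is a martingale. Its increments are bounded, so $E|S_N|=O(\sqrt N)$ uniformly over strategies. Dividing by $\pi(t)$ gives the same estimate from any state $t$ with $\pi(t)>0$.

These states form a set closed under every $P_u$. From any other state, every action therefore leads into this set with probability at least $1-\delta(C_0)$. Hence $E|S_N|\le c\sqrt N$ for all strategies and initial states, with $c$ depending only on $C_0$. This proves the first assertion.

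Given $\gamma>0$, fix $N$ with $c/\sqrt N<\gamma/2$. For this $N$, the quantity $ES_N$ is continuous in $C$, uniformly over strategies. So $ES_N\ge-\gamma N$ for all strategies and initial states when $C$ is near $C_0$. Applying this conditionally to successive blocks of length $N$ gives $0\le\Gamma(C)\le\gamma$. ∎

## 3. THE LIMITING PENALTY RATIO IN A TWO-STATE ENVIRONMENT

We first settle the case treated in [1]. Let
$$k=2,\qquad g=\begin{pmatrix}0\\1\end{pmatrix},\qquad P_u=\begin{pmatrix}1-p_u&p_u\\q_u&1-q_u\end{pmatrix}.$$
Let $A_2$ be Tsetlin's automaton, which changes its action exactly when it is penalized. Write $h(p,p')=2pp'/(p+p')$, with $h(0,0)=0$.

**THEOREM 1.**

(1) *Suppose $p_1,p_2>0$, and put $\bar p_u=p_u/(p_u+q_u)$. Then $M(A_2,C)=h(\bar p_1,\bar p_2)$, and $A_2$ is expedient if and only if*
$$(p_1-p_2)(\bar p_1-\bar p_2)>0.\tag{3.1}$$

(2) *One deterministic automaton with eight states is expedient against every regular nonneutral environment with two states and two actions.*

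*Proof.* (1) After the first penalty, each run of action $u$ is an excursion of $P_u$ from the penalty state back to itself. It contains one penalty and has mean length $1+q_u/p_u=1/\bar p_u$. The runs alternate and are independent, so the law of large numbers gives the formula for $M$. Since $R=(p_1+p_2)/(p_1+p_2+q_1+q_2)$,
$$\frac1M-\frac1R=\frac{(p_1-p_2)(p_1q_2-p_2q_1)}{2p_1p_2(p_1+p_2)}.$$
The factor $p_1q_2-p_2q_1$ has the sign of $\bar p_1-\bar p_2$.

(2) An environment is neutral if $g$ is constant, if $P_1=P_2$, or if $P$ has an absorbing state. We may therefore take $g$ as above, with $P_1\ne P_2$, $p_1+p_2>0$ and $q_1+q_2>0$.

Following the idea of [6], use one copy of $A_2$ for each value of the last response, and update only the copy which acted. This takes eight states. After the first step, the two copies face stationary environments with penalty probabilities $(p_1,p_2)$ and $(1-q_1,1-q_2)$. Hence, if both states recur, the fractions of visits at which they are left tend almost surely to
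$$\tilde p=h(p_1,p_2)\le\frac{p_1+p_2}2,\qquad \tilde q=1-h(1-q_1,1-q_2)\ge\frac{q_1+q_2}2 .$$
At least one inequality is strict. The numbers of crossings in the two directions differ by at most one, so the penalty frequency tends to $\tilde p/(\tilde p+\tilde q)<R$.

Since $\tilde q>0$, the only other possibility is that the penalty state is visited finitely often. The frequency is then $0<R$. ∎

The hypotheses of Theorem 5 of [1] imply $p_1,p_2>0$, $p_1+q_1=p_2+q_2$ and $\bar p_1\ne\bar p_2$. These conditions alone give (3.1).

## 4. THE DETECTION OF A NONNEUTRAL ENVIRONMENT

The function $f$ has infinitely many values. In this section they are reduced to $O(kn^2)$ linear combinations, which cannot all vanish unless $f$ does.

For $b,y\in\{1,\dots,q\}$, define the $d\times d$ matrix
$$Q^b_y(i,j)=\begin{cases}\dfrac1{j\,(b+y)^{j-i}},&i<j,\\[4pt]0,&i\ge j.\end{cases}\tag{4.1}$$
Its row sums are at most $1/2$, and $Q_w^b=0$ if $|w|\ge d$. Let $\rho$ denote the spectral radius.

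**LEMMA 3.** *Let $H_1,\dots,H_q$ be real $r_0\times r_0$ matrices such that*
$$\rho\Big(\sum_yH_y\Big)+\sum_y\rho(H_y)<\frac1{r_0}.\tag{4.2}$$
*Let $\alpha$ be a row vector and $\beta$ a column vector such that $\alpha H_w\beta\neq0$ for some word $w$. If $d=4r_0-3$, then for some $b\in\{1,\dots,q\}$,*
$$\sum_w(\alpha H_w\beta)\,Q^b_w\neq0 .$$

*Proof.* (i) *Reduction.* Restrict to the span of the vectors $H_w\beta$, and take the quotient by the vectors annihilated by all $\alpha H_w$. This preserves the numbers $\alpha H_w\beta$ and introduces no new eigenvalues. We may thus assume that the dimension is $r$, with $1\le r\le r_0$, and that the $H_w\beta$ and the $\alpha H_w$ span the column and row spaces.

On the half-plane $\operatorname{Re}z<1$, let $\Phi$ be the invertible solution of
$$\Phi'=\Phi\,\Omega,\qquad\Phi(0)=I,\qquad\Omega(z)=\sum_y\frac{H_y}{y-z}.$$
Then $(\Phi\beta)^{(l)}=\Phi\beta_l$, where $\beta_0=\beta$ and $\beta_{l+1}=\beta_l'+\Omega\beta_l$. Put $D(z)=\prod_y(y-z)$. By induction, $D^l\beta_l$ is a polynomial vector of degree at most $l(q-1)$.

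(ii) *The vectors $\beta_0,\dots,\beta_{r-1}$ are independent over $\mathbb C(z)$.* The argument is the classical count of exponents for a Fuchsian system. Let $m\ge1$ be maximal such that $\beta_0,\dots,\beta_{m-1}$ are independent. Multiply $\beta_0\wedge\dots\wedge\beta_{m-1}$ by a rational function to obtain a polynomial vector $\omega$ whose entries have no common zero.

Write $H^{[m]}$ for the action of a matrix $H$ as a derivation on the $m$th exterior power. Its eigenvalues are sums of $m$ eigenvalues of $H$. Since $\beta_m$ depends on the preceding vectors,
$$\omega'+\Omega^{[m]}\omega=\psi\,\omega\tag{4.3}$$
for a rational function $\psi$. As $\omega$ has no zero, $\psi$ has at most simple poles at $1,\dots,q$ and no other finite poles. Comparison of degrees gives $\psi=O(1/z)$ at infinity. Hence
$$\psi=\sum_y\frac{\kappa_y}{y-z},\qquad H_y^{[m]}\omega(y)=\kappa_y\,\omega(y).$$

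Let $e$ be the degree of $\omega$. The coefficient of $z^{e-1}$ at infinity in (4.3) shows that $e+\sum_y\kappa_y$ is an eigenvalue of $(\sum_yH_y)^{[m]}$. By (4.2), $e<1$, so $\omega$ is constant.

Therefore $\omega$ represents a fixed $m$-dimensional subspace containing $\beta$. This subspace is invariant under every $H_y$, because $H_y^{[m]}\omega=\kappa_y\omega$. By (i), $m=r$.

(iii) *A bound on the order of vanishing.* By (i) and (ii), the Wronskian $W_1$ of the entries of $\Phi\beta$ is the product of a nowhere vanishing function and a nonzero polynomial of degree at most $(q-1)r(r-1)/2$. The same holds for the Wronskian $W_2$ of the entries of $\alpha\Phi^{-1}$, by applying the argument to $-H_y^{\mathsf T}$ and $\alpha^{\mathsf T}$. Consequently $W_1W_2$ vanishes to order at most $r(r-1)$ at some point $-b$ with $b\in\{1,\dots,q\}$.

Put $G(s,z)=\alpha\,\Phi(s-b)^{-1}\Phi(z-b)\,\beta$. Then
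$$\det\big(\partial_s^i\partial_z^jG\big)_{0\le i,j<r}=W_2(s-b)\,W_1(z-b).$$
In particular $G\ne0$. Let $G_\ell$ be its lowest nonzero homogeneous part at $(0,0)$, of degree $\ell$. Every term of the determinant vanishes there to order at least $r\ell-r(r-1)$. It follows that
$$\ell\le2(r-1).\tag{4.4}$$

(iv) *The matrices.* For the moment, let the indices in (4.1) run over all positive integers. This does not change the entries of $Q_w^b$ with indices at most $d$. We have
$$\int_0^z\frac{s^i\,ds}{b+y-s}=\sum_jQ_y^b(i,j)z^j .$$
Thus the formal series $X_i=\sum_{w,j}\alpha H_w\,Q_w^b(i,j)z^j$ satisfies
$$X_i'=iz^{i-1}\alpha+X_i\,\Omega(z-b),\qquad X_i(0)=0 .$$
This problem has a unique formal solution, and variation of constants gives
$$X_i(z)\beta=i\int_0^zs^{i-1}G(s,z)\,ds .$$
Comparing coefficients of $z^{i+\ell}$, we obtain
$$\sum_w(\alpha H_w\beta)\,Q^b_w(i,i+\ell)=i\int_0^1s^{i-1}G_\ell(s,1)\,ds .$$
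The nonzero polynomial $G_\ell(s,1)$ has degree at most $\ell$, so it is not orthogonal to all of $1,s,\dots,s^\ell$. Hence the right side is nonzero for some $i\le\ell+1$. By (4.4), $i+\ell\le4r-3\le d$. ∎

From now on, number the letters $(u,x)$ from $1$ to $q=2k$, and put
$$d=4n+1,\qquad\lambda=\frac1{4n+4},\qquad N^b_u=Q^b_{(u,1)}-\frac1k\sum_{u'}Q^b_{(u',1)} .$$
The matrices $N_u^b$ are strictly upper triangular, their absolute row sums are at most $1$, and $\sum_uN^b_u=0$. For $0\le\theta\le1$, define
$$F^b_\theta=\sum_{w,u}\lambda^{|w|}\,\big[\pi K_w(P_u-P)B_\theta\,g\big]\,Q^b_wN^b_u .\tag{4.5}$$
The sum is finite, so $F_\theta^b$ is continuous in $\theta$ and $C$. For $\theta=0$ the bracket is $f(w,u)$.

**LEMMA 4.** *If $C$ is regular and nonneutral, then $F_0^b\ne0$ for some $b$.*

*Proof.* Take $r_0=n+1$ and
$$\alpha=(\pi,0),\qquad H_{(u,x)}=\begin{pmatrix}\lambda K_{(u,x)}&x\,a_u\\0&0\end{pmatrix},\qquad\beta=(0,\dots,0,1)^{\mathsf T}.$$
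Then $\alpha\beta=0$ and $\alpha H_wH_{(u,x)}\beta=x\lambda^{|w|}f(w,u)$. The left side of (4.2) is at most $3\lambda<1/r_0$. Since $\sum_uf(w,u)=0$, the matrix in the conclusion of Lemma 3 is $F_0^b$. ∎

## 5. EXPEDIENT BEHAVIOR WITH THE LEAST ORDER OF MEMORY

The automaton below makes two passes through the same matrices. In the first it holds the row index and moves the column index, obtaining a sign correlated with one entry of $F_0^b$. In the second it holds the column index and moves the row index, then acts on that sign. The resulting gain is approximately a sum of squares.

**Definition 5.** For $0<\theta,\eta<1$, the automaton $A(\theta,\eta)$ has five phases and starts in Phase 0. Actions are drawn uniformly and independently, except at the *decisive step* of Phase 4. Any transition probability left unassigned leads to Phase 0.

* **Phase 0** has one state. After each step, with probability $\eta$, choose $b\in\{1,\dots,2k\}$ and $i\in\{1,\dots,d\}$ uniformly and enter Phase 1 at $(b,i,i)$.

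* **Phase 1** has states $(b,i,j)$ with $i\le j$. Take a step and observe $(u,x)$.
  * With probability $\lambda$, replace $j$ by $j'$ with probability $Q^b_{(u,x)}(j,j')$ and stay in Phase 1.
  * With probability $1-\lambda$, replace $j$ by $j'$ with probability $|N^b_u(j,j')|$, store the sign $\sigma$ of this entry, and *examine* $x$.

  To examine a response means to go to Phase 2 with probability $1-\theta$. With probability $\theta$, go instead to Phase 3 if it is a penalty and to Phase 0 if it is not.

* **Phase 2** has states $(b,i,j,\sigma)$ with $i<j$. Take a step and examine its response.

* **Phase 3** has states $(b,i,j,\sigma)$ with $i<j$. After each step, go to Phase 4 with probability $\eta$, and otherwise stay.

* **Phase 4** has states $(b,i,j,\sigma)$ with $i<j$.
  * With probability $\lambda$, take a step and observe $y$. Replace $i$ by $i'<j$ with probability $Q^b_y(i,i')$ and stay in Phase 4.
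  * With probability $1-\lambda$, take the decisive step: choose $u$ with probability $(1-\sigma N^b_u(i,j))/k$, and go to Phase 0.

The number of states is
$$1+2k\left[\frac{d(d+1)}2+3d(d-1)\right]\le7k(4n+1)^2 .$$

**THEOREM 2.** *Let $\mathcal K$ be a compact set of regular nonneutral environments with $n$ states and $k$ actions. There are $\theta$ and $\eta$ such that $A(\theta,\eta)$ is expedient against every member of $\mathcal K$.*

*Proof.* A *cycle* consists of a stay in Phase 0, the entry into Phase 1, and the steps until the next return to Phase 0. Its *yield* is $a_{u_j}(t_j)$ if it has a decisive step at time $j$, and is zero otherwise.

(i) By (2.1), a complete stay in Phase 0 or Phase 3 acts on the environment by the matrix
$$\sum_{l\ge0}\eta(1-\eta)^lP^{l+1}=\mathbf 1\pi+\eta PB_\eta .$$
Hence, conditionally on the past before that stay, Phases 1 and 4 begin with the environment distributed as $\pi+O(\eta)$. The error is uniform in $C\in\mathcal K$ and in $\theta$. Yields are uniformly bounded, so replacing these two distributions by $\pi$ changes the expected yield by $O(\eta)$.

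(ii) Let Phase 1 begin at $(b,i,i)$ with the environment distributed as $\pi$. The expectation of $\sigma$ times the indicator of reaching Phase 3 with last index $j$ is
$$\frac{1-\lambda}k\sum_{w,u}\lambda^{|w|}(Q^b_wN^b_u)(i,j)\;\pi K_wP_u\sum_{l\ge0}\theta(1-\theta)^lP^lg .$$
Since $\sum_uN_u^b=0$, we may replace $P_u$ by $P_u-P$. Since $(P_u-P)\mathbf 1=0$, we may then replace $P^l$ by $P^l-\mathbf 1\pi$. The expectation therefore equals
$$\frac{(1-\lambda)\theta}k\,F^b_\theta(i,j).\tag{5.1}$$

(iii) Let Phase 4 begin at $(b,i,j,\sigma)$ with the environment distributed as $\pi$. A decisive step with current index $i'$, taken in environment state $t$, has mean yield
$$-\frac\sigma k\sum_uN_u^b(i',j)a_u(t).$$
Summing over the words read before that step, the expected yield is
$$-\frac{(1-\lambda)\sigma}k\,F^b_0(i,j).\tag{5.2}$$
The restriction $i'<j$ removes no nonzero term, because the matrices are strictly upper triangular.

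(iv) By (i), (5.1) and (5.2), the expected yield of a cycle, conditionally on its past, is
$$-\frac{(1-\lambda)^2\theta}{2k^3d}\sum_{b,i,j}F^b_\theta(i,j)F^b_0(i,j)+O(\eta).$$
As $\theta\to0$, the sum converges uniformly on $\mathcal K$ to $\sum F_0^b(i,j)^2$. By Lemma 4 and compactness, this limit has a positive minimum. Fix a small $\theta$ and then a small $\eta$. Every cycle now has conditional expected yield at most $-\kappa$, for some $\kappa>0$. Its conditional expected length is at most $T=2/\eta+1/\theta+2d$.

Let $\nu$ count the cycles begun before time $N$. Whether a cycle is counted is determined by its past, so $T\,E\nu\ge N$. Steps with a uniform action contribute zero to the sum in Lemma 1, since $\sum_ua_u=0$. At most one counted cycle is unfinished at time $N$. Thus
$$ES_N\le-\kappa E\nu+O(1),$$
and $M\le R-\kappa/T$ for every initial state. ∎

We next construct environments which defeat every smaller automaton.

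**LEMMA 5.** *Let $L\ge0$ and $0<\delta<1$, and put*
$$\gamma_0=\frac{\delta^{4L+4}}{(L+1)\,2^{L+4}\,k^{2L+2}} .$$
*For every automaton $A$ with fewer than $k4^L$ states there is an environment $C$ with $6\cdot2^L-2$ states such that $\delta(C)\le\delta$, $\Gamma(C)\ge\gamma_0$, and $M(A,C)=R(C)$ for every initial state.*

*Proof.* (i) *The environments.* Let $\bar u=1$ if $u=1$, and $\bar u=0$ otherwise. Let $\chi(1)=1$, $\chi(2)=-1$, and $\chi(u)=0$ otherwise. Take a real function $\phi(p,u,p')$ of $p,p'\in\{0,1\}^L$ and an action $u$, with $\max|\phi|=1$.

The states of $C_\phi$ are:

* $o_0$ and $o_1$, both representing the empty word;
* the nonempty binary words of length at most $L$;
* the pairs $(p',\epsilon)$, where $p'$ is a binary word of length at most $L$ and $\epsilon=\pm1$.

There are $6\cdot2^L-2$ of them. Only $o_1$ has output $1$. At every step the environment jumps to $o_0$ with probability $1-\delta$, so $\delta(C_\phi)\le\delta$. Otherwise, on action $u$, it moves as follows.

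1. A word $p$ with $|p|<L$ becomes $p\bar u$.
2. A word $p$ with $|p|=L$ becomes $(p',\epsilon)$, where $p'$ is uniform on $\{0,1\}^L$ and, given $p'$, the sign $\epsilon$ has mean $\phi(p,u,p')$.
3. In $(p',\epsilon)$ with $p'$ nonempty, the first letter of $p'$ is deleted. The sign is kept if that letter is $\bar u$. Otherwise it is replaced by an independent fair sign.
4. The pair $(\varnothing,\epsilon)$ becomes $o_1$ with probability $(2+\epsilon\chi(u))/4$, and $o_0$ otherwise.

Call the interval between successive visits to $\{o_0,o_1\}$ a *round*. The lengths of rounds are at most $2L+2$, and their joint law does not depend on the strategy.

Consider the $2L+2$ actions which the strategy would take from the start of a round if it received only nonpenalties. Let $p$ be the bits of the first $L$, let $u$ be the next action, let $p'$ be the bits of the next $L$, and let $u'$ be the last action. The word drawn in rule 2 equals $p'$ with probability $2^{-L}$, and any mismatch makes the sign fair. Given the past, the round therefore ends in a penalty with probability
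$$\delta^{2L+2}\Big(\tfrac12+2^{-L-2}\,E[\chi(u')\phi(p,u,p')]\Big).\tag{5.3}$$
For uniform actions the expectation in (5.3) is zero.

(ii) *Every $C_\phi$ can be exploited.* Act uniformly, except after a penalty followed by exactly $2L+1$ nonpenalties. At that step, compute $p,u,p'$ from the last $2L+1$ actions and choose $u'$ with probability $(1-\chi(u')\phi(p,u,p'))/k$.

Apart from the first round, the expectation in (5.3) is zero for rounds starting at $o_0$. For rounds starting at $o_1$ it is
$$-\frac2kE\phi^2\le-2k^{-2L-2}.$$
Every round ends at $o_1$ with conditional probability at least $\delta^{2L+2}/4$. There are at least $N/(2L+2)-O(1)$ rounds before time $N$. Hence $\Gamma(C_\phi)\ge\gamma_0$.

(iii) *A small automaton gains nothing in some $C_\phi$.* For $A$, the expectation in (5.3) is a linear functional $\ell_s(\phi)$, determined by the state $s$ of $A$ at the start of the round. There are fewer than $k4^L$ such functionals on a space of dimension $k4^L$. Choose $\phi$ in their common kernel with $\max|\phi|=1$. Every round then has the same conditional penalty probability as under uniform actions, so $M(A,C_\phi)=R(C_\phi)$. ∎

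Let $\mathcal C(n,k,\delta,\gamma)$ be the class of environments with $n$ states and $k$ actions such that $\delta(C)\le\delta$ and $\Gamma(C)\ge\gamma$. Let $m(n,k,\delta,\gamma)$ be the least number of states of an automaton which is expedient against the whole class. We can now state the main result.

**THEOREM 3.** *For all $n,k\ge2$, $0\le\delta<1$ and $\gamma>0$,*
$$m(n,k,\delta,\gamma)\le7k(4n+1)^2 .$$
*If $n\ge4$ and $0<\delta<1$, there is $\gamma_0=\gamma_0(n,k,\delta)>0$ such that, for $0<\gamma\le\gamma_0$,*
$$m(n,k,\delta,\gamma)>\frac{kn^2}{144}.$$

*Proof.* The closure of $\mathcal C(n,k,\delta,\gamma)$ is compact. Its members satisfy $\delta(C)\le\delta$, so they are regular. By Lemma 2, none is neutral. Theorem 2 gives the upper bound.

For the lower bound, take the largest $L\ge0$ with $6\cdot2^L-2\le n$. Then $2^L>n/12$. Enlarge the environments of Lemma 5 to $n$ states by adding states which lead immediately to $o_0$. The conclusions of that lemma are preserved, and it gives $m\ge k4^L>kn^2/144$. ∎

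**EXAMPLE.** Fix $\delta<1$ and $\gamma>0$. Consider all $n$-state, $k$-action environments with $\delta(C)\le\delta$ in which the stationary penalty probabilities of some two constant actions differ by at least $\gamma$. This is an $n$-state counterpart of the class in [1], with no smallness or equality condition on eigenvalues. It is compact, and by Lemma 2 it contains no neutral environment. By Theorem 2, one automaton with at most $7k(4n+1)^2$ states is expedient throughout it.

## 6. THE NECESSITY OF THE TWO CONDITIONS

By Theorem 1, two-state environments with two actions require no uniform bound on $\delta(C)$ or $\Gamma(C)$. Larger environments behave differently.

Let $k=2$. Let $C^*$ be the stationary environment in which actions $1$ and $2$ are penalized with probabilities $1/2$ and $3/4$. It can be realized with any number $n\ge2$ of states, with $\delta(C^*)=0$ and $\Gamma(C^*)=1/8$.

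**THEOREM 4.** *Let a finite automaton $A$ be expedient against $C^*$. Then $M(A,C)>R(C)$, from some initial state, for*

(1) *some three-state environment with $\delta(C)<1$ and $\Gamma(C)>1/25$;*

(2) *for each $0<\delta<1$, some six-state environment with $\delta(C)\le\delta$ and $\Gamma(C)>0$.*

*Proof.* In $C^*$ the state of $A$ is a Markov chain. Write its matrix as $\Pi=\Pi_1+\Pi_2$, according to the action taken. Let $Z_l$ be its irreducible closed classes, $w_l$ the probabilities of entering them, and $\varphi_l$ their stationary frequencies of action $2$. Expediency means that
$$\sum_lw_l\varphi_l<\tfrac12 .\tag{6.1}$$
Both responses are always possible in $C^*$, so each $Z_l$ is closed in every environment.

(1) Add to the two states of $C^*$ a third state $*$ with output $0$. From either old state, action $2$ leads to $*$ with probability $\epsilon$. Otherwise the transitions are as before. From $*$, either action leads to the old nonpenalty state with probability $\epsilon$, and otherwise the environment stays at $*$. Call this environment $C_\epsilon$, and start it in an old state. We have $\delta(C_\epsilon)<1$.

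As $\epsilon\to0$, the probability that $A$ enters $Z_l$ before $*$ is visited tends to $w_l$. Take any stationary distributions of the joint chain with $A$ in $Z_l$, and any limit point of them as $\epsilon\to0$. Let $\mu$ be its mass on the old states. This part is invariant for the joint chain in $C^*$, so action $2$ has mass $\mu\varphi_l$ there. Balancing the flows into and out of $*$, and cancelling $\epsilon$, gives $1-\mu=\mu\varphi_l$. The penalty ratio in the class therefore tends to $\Psi(\varphi_l)$, where
$$\Psi(\varphi)=\frac{1/2+\varphi/4}{1+\varphi}=\frac14+\frac1{4(1+\varphi)} .$$
The same calculation gives $R(C_\epsilon)\to\Psi(1/2)$. The function $\Psi$ is convex and strictly decreasing, so (6.1) yields
$$\lim M(A,C_\epsilon)=\sum_lw_l\Psi(\varphi_l)>\Psi(1/2).$$
Finally, constant action $2$ improves on $R(C_\epsilon)$ by an amount tending to $\Psi(1/2)-\Psi(1)=1/24$.

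(2) Let $\Lambda(u,x)$ be twice the probability of response $x$ to action $u$ in $C^*$, and let $\chi$ be as in Lemma 5. Fix an action $u^*$ and small positive numbers $z,z_1,z_2$. A state consists of the last response and a mark $c\in\{0,1,2\}$. Brackets denote indicators.

On action $u$, the next response $x$ is a penalty with probability $1/2+\epsilon\chi(u)[c=2]$. The next mark is

* $1$ with probability $z+z_1\Lambda(u,x)[c=1]$;
* $2$ with probability $z\Lambda(u,x)[c=1,\,u=u^*]+z_2\Lambda(u,x)[c=2]$;
* $0$ otherwise.

If $z,z_1,z_2$ and $|\epsilon|$ are small, then $\delta(C)\le\delta$. We have $R=1/2$ and $M=1/2+\epsilon J(\epsilon)$, where $J$ is the limiting mean of $\chi(u)[c=2]$. The set of possible transitions of the joint chain does not depend on $\epsilon$ near $0$. Hence $J$ is continuous there.

At $\epsilon=0$ the responses are fair coins. Let $\nu$ be the limiting average distribution of the state of $A$, and let $\mu_1,\mu_2$ be its parts carrying marks $1,2$. Stationarity gives
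$$\mu_1=z\nu+z_1\mu_1\Pi,\qquad\mu_2=z\mu_1\Pi_{u^*}+z_2\mu_2\Pi .$$
With $\zeta(s)=\xi(s,1)-\xi(s,2)$, it follows that
$$J(0)=z^2\sum_{i,j\ge0}z_1^iz_2^j\,\nu\Pi^i\Pi_{u^*}\Pi^j\zeta .$$

Suppose this vanished for all small $z_1,z_2>0$ and both choices of $u^*$. Then $\nu\Pi^i(\Pi_1-\Pi_2)\Pi^j\zeta=0$ for all $i,j$. The chain driven by fair coins has the same possible transitions as $\Pi$. Thus $\nu$ is carried by the classes $Z_l$, and $\nu(Z_l)>0$ whenever $w_l>0$. Taking Cesàro limits in $j$ and $i$ gives
$$\sum_l\nu(Z_l)(1-2\varphi_l)^2=0,$$
which contradicts (6.1).

We may therefore arrange that $J(0)\ne0$. A small $\epsilon$ of the same sign gives $M>R$. This environment is nonneutral by Lemma 2, so $\Gamma(C)>0$ by Theorem 2. ∎

## 7. CONCLUSION

The expediency theorem of [1] has been extended to environments with any number of hidden states and actions. Under a contraction bound $\delta<1$ and a possible improvement $\gamma>0$, order $kn^2$ states suffice. This order is necessary when $n\ge4$, $\delta>0$ and $\gamma$ is small. With two actions, no finite automaton works if the bound $\delta$ is removed at three states, or if the bound $\gamma$ is removed at six.

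The automaton of Section 5 is probabilistic, and its gain over random action may be very small. We have not determined the number of states needed by deterministic automata, or the number needed to secure a prescribed fraction of $\Gamma(C)$. It also remains to decide whether $\gamma$ can be removed, for fixed $\delta<1$, when $n$ is $3$, $4$ or $5$.
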